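\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Momentum SGD with $b$-bit States:\\ Convergence at Every Bitwidth and the Exact Noise Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-bit optimizers save memory by quantizing their momentum after every step. Li, Chen and Zhu proved that SGD with momentum $\beta$ converges when the quantizer is unbiased and has uniformly bounded variance. Block-wise quantizers violate the variance assumption, and replacing it with a relative bound forces the bitwidth to grow as $\beta\to1$. In this work, we prove convergence for every bitwidth, block size and $\beta<1$, under a weaker assumption that block-wise stochastic rounding satisfies. We then determine the exact cost of storing $b$ bits per coordinate: the noise floor is multiplied by an explicit factor $K_b=1+\Theta\big(\beta^2/((4^b-1)(1-\beta))\big)$, whose formula changes at $4^{-b}=1-\beta$. A polytope-normalized quantizer with large blocks approaches this factor in the convergence bound for all smooth convex objectives. On quadratics with small steps, no unbiased $b$-bit quantizer has a smaller factor in any dimension.
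\end{abstract}

\section{Introduction}

The states of an optimizer can occupy more memory than the model being trained. Storing them with 8 bits~\cite{dettmers} or 4 bits~\cite{li} per coordinate works well in practice. A state, however, is quantized many times. Each rounding error enters the next state, enlarges it, and thereby enlarges later rounding errors.

Existing guarantees avoid this feedback in two ways. Li et al.~\cite[Theorem 1]{li} analyze SGD with momentum (SGDM) under the assumption that the quantization variance is bounded by a constant. This excludes block-wise quantizers, whose variance grows with the square of the input. Tang et al.~\cite{tang} allow a relative error $q$ in the momentum of Adam and Muon, but they need $\beta(1+q)<1$, so the precision must increase with $\beta$. Neither result says what happens at a fixed low bitwidth, or how well the best quantizer can do.

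In this work, we answer both questions for SGDM with unbiased quantization, leaving the algorithm unchanged. The answers are given by one function of the momentum $\beta$ and a variance parameter $\omega\ge0$:
\begin{equation}\label{eq:K}
K(\omega,\beta)=
\begin{cases}
\dfrac{1-\beta^2}{1-\beta^2(1+\omega)}, & \beta(1+\omega)\le1,\\[3mm]
1-\beta^2+\beta^2\omega\,\dfrac{1+\beta}{1-\beta}, & \beta(1+\omega)>1.
\end{cases}
\end{equation}
For a bitwidth $b>0$, we write $\omega_b=1/(4^b-1)$ and $K_b=K(\omega_b,\beta)$.

First, we identify a property of quantizers, which we call \emph{laziness}, that keeps the feedback under control. SGDM with a lazy quantizer converges as if the gradient variance were multiplied by $K(\omega,\beta)$, which is finite for all $\omega$ and all $\beta<1$ (Theorem~\ref{thm:upper}). The case $\omega=0$ gives the theorem of Li et al.\ with its noise terms at least halved. Block-wise stochastic rounding is lazy at every bitwidth and block size.

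Second, we introduce \emph{polytope normalization}, which yields lazy $b$-bit quantizers with $\omega$ arbitrarily close to $\omega_b$.

Finally, we prove that the factor $K_b$ is optimal, including its constant (Theorem~\ref{thm:lower}). The lower bound covers vector quantizers, variable-length codes, dithering, and encoders that see the whole history. Its proof tracks the largest possible correlation between the momentum and a Gaussian vector.

\section{Preliminaries}

This section recalls the algorithm, its known guarantee, and block-wise quantization. Norms are Euclidean unless marked, and $\Var Q(x)=\E\norm{Q(x)-x}^2$.

\subsection{SGDM with a Compressed State}

Fix a learning rate $\alpha>0$, a momentum $\beta\in(0,1)$ and a point $\theta_0\in\R^d$. Let $Q$ denote compression followed by decompression. Starting from $y_0=0$, Alg.~2 of~\cite{li} iterates
\begin{equation}\label{eq:alg}
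g_t=\nabla f(\theta_{t-1})+\xi_t,\qquad m_t=\beta y_{t-1}+g_t,\qquad \theta_t=\theta_{t-1}-\alpha m_t,\qquad y_t=Q(m_t).
\end{equation}
We refer to the following assumptions.
\begin{enumerate}\itemsep0pt
\item (Convexity) $f$ is convex and attains its minimum $f_*$ at a point $\theta_*$.
\item (Smoothness) $\nabla f$ is $L$-Lipschitz.
\item (Gradient noise) Given the past, $\xi_t$ has mean zero and $\E\norm{\xi_t}^2\le\sigma^2$.
\item (Unbiasedness) Each call of $Q$ uses fresh randomness, and $\E Q(x)=x$.
\item (Bounded variance) $\Var Q(x)\le\sigma_m^2$ for all $x$.
\end{enumerate}
Throughout, $\gamma=1-\beta$, $\eta=\alpha/\gamma$, $R=\norm{\theta_0-\theta_*}$ and $\bar\theta_T=\frac1T\sum_{t=0}^{T-1}\theta_t$. Under Assumptions 1--5 and $\alpha\le(1-\beta)/L$, Theorem 1 of~\cite{li} states that
\begin{equation}\label{eq:old}
\E f(\bar\theta_T)-f_*\le\frac{R^2}{2T}\Big(\frac{L\beta}{1-\beta}+\frac{1-\beta}{\alpha}\Big)+\frac{\alpha(\sigma^2+\sigma_m^2)}{1-\beta}.
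\end{equation}

\subsection{Block-wise Quantization}

\paragraph{Normalization} The vector is cut into blocks of at most $B$ entries. A nonzero block $x$ is divided by its scale $s=\norm{x}_\infty$, which is stored exactly. A zero block is stored as zero.

\paragraph{Mapping} Let $\mathcal T\subset[-1,1]$ be a set of $2^b$ levels that contains $\pm1$ and has gaps at most $\Delta$. Each $x_i/s$ is rounded without bias to one of its two neighboring levels, and is later multiplied by $s$. Uniform levels have $\Delta=2/(2^b-1)$. The signed dynamic exponent levels of~\cite{dettmers,li} qualify once the lowest level is moved to $-1$, which unbiasedness requires.

\section{Requantizing the Momentum}

\subsection{Feedback Problem}

A block-wise quantizer satisfies $\Var Q(cx)=c^2\Var Q(x)$ for $c>0$, so Assumption 5 fails whenever $B\ge2$. The natural substitute is $\Var Q(x)\le\omega\norm{x}^2$, but this is too weak. If it holds with equality and the gradients are pure noise of variance $\sigma^2$, then
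\[
\E\norm{y_t}^2=(1+\omega)\big(\beta^2\,\E\norm{y_{t-1}}^2+\sigma^2\big),
\]
which diverges once $\beta^2(1+\omega)\ge1$. Ordinary settings cross this threshold. With uniform 4-bit levels and $B=128$, a coordinate vector has relative variance $127/225$, so $\beta^2(1+\omega)>1.26$ at $\beta=0.9$.

\subsection{Lazy Quantizers}

The relative bound ignores that $m_t$ is close to the previous output $y_{t-1}$, which the quantizer represents exactly. Stochastic rounding adds little variance near such a point. The following definition captures this effect.

\begin{definition}
A quantizer $Q$ is \emph{$(\omega,\sigma_m)$-lazy} if there is a set $\mathcal Y$, containing $0$ and all outputs of $Q$, such that for all $x\in\R^d$, $y\in\mathcal Y$ and $\lambda\in[0,1)$,
\begin{equation}\label{eq:lazy}
\E\norm{Q(x)}^2\le\lambda\norm{y}^2+\frac{1+\omega}{1-\lambda}\norm{x-\lambda y}^2+\sigma_m^2 .
\end{equation}
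\end{definition}

For unbiased $Q$, expanding the squares shows that Eq.~\ref{eq:lazy} is equivalent to
\begin{equation}\label{eq:lazy2}
\Var Q(x)\le\frac{\lambda\norm{x-y}^2+\omega\norm{x-\lambda y}^2}{1-\lambda}+\sigma_m^2 .
\end{equation}
In particular, Assumption 5 is exactly $(0,\sigma_m)$-laziness.

\subsection{Polytope Normalization}

Let $\mathcal C\subset\R^B$ be a finite set of unit vectors whose convex hull has $0$ in its interior. We give a block $x$ the scale
\[
s(x)=\min\{s\ge0:\ x\in s\cdot\conv\mathcal C\},
\]
and output $s(x)q$, where $q\in\mathcal C$ is random with mean $x/s(x)$. Again, zero is stored as zero.

Sampling the vertices of a polytope is a known way to compress gradients~\cite{vqsgd,safaryan}. Those schemes normalize by the Euclidean norm. We normalize by $s(x)$ instead, so that a stored vector survives requantization without error.

\begin{proposition}\label{prop:lazy}
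The following unbiased quantizers are $(\omega,0)$-lazy.
\begin{enumerate}\itemsep0pt
\item[(a)] Block-wise stochastic rounding, with $\omega=17\Delta^2B$.
\item[(b)] Stochastic rounding to floating-point numbers with $p$ mantissa bits and unbounded exponent, with $\omega=4^{-p}/4$.
\item[(c)] Polytope quantization with a suitable codebook of size at most $2^{bB}$, for any $b>0$, any $\omega>\omega_b$ and any block size $B\ge B_0(b,\omega)$.
\end{enumerate}
\end{proposition}

See App.~\ref{app:lazy} for the proof.

\section{Theoretical Analysis}

\subsection{Convergence at Every Bitwidth}

Our first theorem replaces Assumption 5 by laziness.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions 1--4 hold and $Q$ is $(\omega,\sigma_m)$-lazy. Let $K=K(\omega,\beta)$ and $J=\min\{K,1+\beta\}$. If $0<\alpha\le\frac{1-\beta}{KL}$, then for every $T\ge1$,
\begin{equation}\label{eq:new}
\E f(\bar\theta_T)-f_*\le\frac1T\sum_{t=0}^{T-1}\E[f(\theta_t)-f_*]
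\le\frac{R^2}{2T}\Big(\frac{JL\beta}{1-\beta}+\frac{1-\beta}{\alpha}\Big)+\frac{\alpha\,(K\sigma^2+J\beta^2\sigma_m^2)}{2(1-\beta)}.
\end{equation}
\end{theorem}

When $\omega=0$ we have $K=J=1$, so Eq.~\ref{eq:new} implies Eq.~\ref{eq:old}. The two branches of Eq.~\ref{eq:K} meet at the value $1+\beta$, and on both of them
\[
1+\frac{\beta^2\omega}{2(1-\beta)}\le K\le1+\frac{2\beta^2\omega}{1-\beta}.
\]
The quantizers of Proposition~\ref{prop:lazy} have $\sigma_m=0$, so they leave no error floor when gradients are exact. With noisy gradients, the choice $\eta=\min\{1/(KL),\,R/(\sigma\sqrt{KT})\}$ gives
\begin{equation}\label{eq:rate}
\E f(\bar\theta_T)-f_*\le\sigma R\sqrt{\frac KT}+\Big(K+\frac{2}{1-\beta}\Big)\frac{LR^2}{2T}.
\end{equation}
The same factor appears without convexity.

\begin{proposition}\label{prop:nonconvex}
Suppose that Assumptions 2--4 hold, $f\ge f_*$, and $Q$ is $(\omega,0)$-lazy. If $\eta L\le(8K+16/\gamma)^{-1}$, then
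\[
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(\theta_t)}^2\le\frac{4(f(\theta_0)-f_*)}{\eta T}+8\eta LK\sigma^2 .
\]
\end{proposition}

Both results are proved in App.~\ref{app:upper}.

\subsection{Exact Cost of $b$ Bits}

For the lower bound we drop laziness and limit only the stored information.

\begin{definition}
A \emph{$b$-bit run} follows Eq.~\ref{eq:alg} with $Q(m_t)$ replaced by any square-integrable $y_t$ such that, for every $t$,
\[
\E[y_t\mid\text{past},g_t]=m_t\qquad\text{and}\qquad I(m_t;y_t)\le bd\ \text{ bits},
\]
where $I$ denotes mutual information.
\end{definition}

The second condition holds whenever $y_t$ is decoded from a message of entropy at most $bd$, scales included, together with a random seed independent of $m_t$. The encoder may depend on $f$, on $t$ and on the whole history.

The hard instances are $f_\ell(\theta)=\frac\ell2\norm{\theta}^2$ with $\ell>0$, with noise $\xi_t\sim\mathcal N(0,\sigma^2I_d/d)$ independent of the past and $\sigma>0$. For full-precision SGDM, the long-run average of $\E f_\ell(\theta_t)$ is $(1+o(1))\eta\sigma^2/4$ as $\eta\ell\to0$.

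\begin{theorem}\label{thm:lower}
Fix $b>0$ and $\beta\in(0,1)$.
\begin{enumerate}
\item[(a)] For each $\delta\in(0,1)$ there are $c_0,d_0>0$, depending only on $b,\beta,\delta$, with the following property. Let $\eta\ell\le c_0$ and $\ell R\le c_0\sigma$. In every dimension, every $b$-bit run on $f_\ell$ satisfies
\[
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E f_\ell(\theta_t)\ge(1-\delta)\,K_b\,\frac{\eta\sigma^2}{4}.
\]
If $d\ge d_0$, a polytope quantizer with a rounded scale gives a $b$-bit run for which the corresponding $\limsup$ is at most $(1+\delta)K_b\,\eta\sigma^2/4$.
\item[(b)] There is $T_0=T_0(b,\beta)$ such that for all $T\ge T_0$ and all $d,\alpha,L,R,\sigma$, every $b$-bit run on $f_\ell$ with $\ell=\min\{L,4/(\eta T)\}$ satisfies
\[
\E f_\ell(\bar\theta_T)\ge\frac1{200}\min\Big\{LR^2,\ \frac{R^2}{\eta T}+\eta K_b\sigma^2\Big\}\ge\frac1{200}\min\Big\{LR^2,\ 2\sigma R\sqrt{\frac{K_b}{T}}\Big\}.
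\]
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:lower}. Part (a) identifies $K_b$ as the exact ratio between the best $b$-bit noise floor and the full-precision one, for small steps and large dimension. Part (b) shows that no learning rate and no unbiased $b$-bit quantizer improves the term $\sigma R\sqrt{K_b/T}$ by more than an absolute constant. For a fixed block size, uniform block-wise rounding has $K=O(BK_b)$, so its dependence on $b$ and $\beta$ is already of the order of $K_b$.

Tab.~\ref{tab:K} lists some values. The formula changes at $b=\frac12\log_2\frac1{1-\beta}$. Above this bitwidth, the optimal quantizer less than doubles the noise floor. Well below it, each removed bit costs a factor of about four or more.

\begin{table}[ht]
\centering
\caption{The optimal factor $K_b$, computed from Eq.~\ref{eq:K}.}\label{tab:K}
\begin{tabular}{lcccc}
\toprule
 & 1 bit & 2 bits & 3 bits & 4 bits\\
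\midrule
$\beta=0.9$ & 5.32 & 1.40 & 1.07 & 1.02\\
$\beta=0.99$ & 65.0 & 13.0 & 3.12 & 1.24\\
$\beta=0.999$ & 665 & 133 & 31.7 & 7.83\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Theory of low-bit optimizers}
The closest result is Eq.~\ref{eq:old}, from~\cite{li}. We share with it the auxiliary-sequence argument for heavy-ball methods of Ghadimi et al.~\cite{ghadimi}. Tang et al.~\cite{tang} treat Adam and Muon on nonconvex objectives and allow biased rounding, recovering full-precision rates with a mantissa of order $\log T$ bits. Gupta et al.~\cite{gupta} bound the one-step error of quantized SGDM. Zhan et al.~\cite{bred} compute the stationary error of a quantized moving average when the injected errors have a prescribed bias and variance. Here that variance is generated by the dynamics, and we find its smallest possible value. Other studies examine stalled states and variance amplification~\cite{solo,topollai}, or the rounding of the second moment~\cite{zipsr}.

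\paragraph{Unbiased compression}
Safaryan et al.~\cite{safaryan} identified $\omega_b$ as the limiting relative variance for compressing one vector. That bound concerns worst-case inputs. It does not give Theorem~\ref{thm:lower}, because the inputs of a requantizer are shaped by its own earlier outputs. The fact that stochastic rounding of a small update has small variance was used for weights on a fixed grid by H.~Li et al.~\cite{deeper}. Minimum-variance unbiased rounding onto a fixed grid is known as dual quantization~\cite{pages}.

\paragraph{Other information-theoretic bounds}
Lower bounds are known for optimization from bit-limited gradients (see, e.g.,~\cite{kim}) and for summing a random stream in small memory~\cite{coin}. Our argument instead uses the maximal covariance functional from martingale optimal transport~\cite{backhoff} and the sharpened Talagrand inequality of Bai et al.~\cite{bai}. Mixing a coupling with independent Gaussian noise also appears in~\cite{bai}.

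\section{Conclusions and Limitations}

SGDM with block-wise stochastic rounding converges at every bitwidth and every momentum. Among all unbiased ways to store its state in $b$ bits per coordinate, the smallest inflation of the noise floor is $K_b$.

\paragraph{Limitations}
Like Eq.~\ref{eq:old}, our results concern SGDM with unbiased quantization. They do not cover nearest rounding or Adam. The optimal codebook is exponentially large in the block size, so it serves as a benchmark rather than a practical format. Proposition~\ref{prop:lazy} treats scales as exact, whereas Theorem~\ref{thm:lower} counts their bits. We do not claim that the factor $17B$ or the $1/T$ term of Eq.~\ref{eq:rate} is optimal.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $\nabla_t=\nabla f(\theta_t)$ and $e_t=y_t-m_t$, with $m_0=e_0=0$. Put $r_t=\E\norm{y_t}^2$ and $p_t=\E\ip{y_t}{\nabla_t}$, and define
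\[
S_n=\sum_{t=0}^{n-1}r_t,\quad P_n=\sum_{t=0}^{n-1}p_t,\quad D_n=\sum_{t=0}^{n-1}\E\norm{\nabla_t}^2,\quad G_n=\sum_{t=1}^{n}\E\norm{g_t}^2,\quad V_n=\sum_{t=1}^{n}\E\norm{e_t}^2 .
\]
These are finite by induction, using smoothness and Eq.~\ref{eq:lazy} with $\lambda=0$. Assumption 3 gives $G_n\le D_n+n\sigma^2$.

The sequence $\xi_1,e_1,\xi_2,e_2,\dots$ consists of martingale differences. Hence $r_t=\beta^2r_{t-1}+2\beta p_{t-1}+\E\norm{g_t}^2+\E\norm{e_t}^2$, and summing with $r_0=0$ gives
\begin{equation}\label{eq:energy}
r_n+(1-\beta^2)S_n=G_n+2\beta P_n+V_n .
\end{equation}
In the rest of this section we omit the subscript $n=T$. The following lemma controls the feedback and does not use convexity.

\begin{lemma}\label{lem:feedback}
If Assumptions 2--4 hold and $Q$ is $(\omega,\sigma_m)$-lazy, then
\[
G+2\beta P+\beta^2V\le KG+2\beta JP+\beta^2JT\sigma_m^2 .
\]
\end{lemma}

\begin{proof}
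For $\lambda\in[0,1)$, set $a=\beta-\lambda$, $c=(1+\omega)/(1-\lambda)$ and $\tau=\lambda+ca^2$. Apply Eq.~\ref{eq:lazy} with $x=m_t$ and $y=y_{t-1}$. Since $x-\lambda y=ay_{t-1}+g_t$,
\begin{equation}\label{eq:step}
r_t\le\tau r_{t-1}+c\big(2ap_{t-1}+\E\norm{g_t}^2\big)+\sigma_m^2 .
\end{equation}
Summing over $t$ yields
\begin{equation}\label{eq:sum}
r_T+(1-\tau)S\le c(G+2aP)+T\sigma_m^2 .
\end{equation}
We choose $\lambda$ according to the branch of Eq.~\ref{eq:K}:
\[
\begin{array}{lllll}
\beta(1+\omega)\le1: & \lambda=0, & a=\beta, & c=1+\omega, & \tau=\beta^2(1+\omega);\\
\beta(1+\omega)>1: & \lambda=\beta-\gamma/\omega, & a=\gamma/\omega, & c=\omega/\gamma, & \tau=\beta.
\end{array}
\]
In both cases, substitution gives
\begin{equation}\label{eq:ids}
\beta ca=\tau\le\beta,\qquad J(1-\tau)=1-\beta^2,\qquad K=1-\beta^2+\beta^2Jc .
\end{equation}
As $J\ge1$, Eqs.~\ref{eq:energy} and~\ref{eq:sum} imply
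\[
G+2\beta P+V\le J\big(r_T+(1-\tau)S\big)\le Jc(G+2aP)+JT\sigma_m^2 .
\]
Multiply by $\beta^2$ and add $(1-\beta^2)(G+2\beta P)$ to both sides. By Eq.~\ref{eq:ids}, the coefficient of $G$ on the right becomes $K$, and that of $2\beta P$ becomes $1-\beta^2+J\tau=J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $z_t=\theta_t-\eta\beta y_t$. Then $z_0=\theta_0$ and
\begin{equation}\label{eq:z}
z_t-z_{t-1}=-\eta(\gamma m_t+\beta y_t-\beta y_{t-1})=-\eta(g_t+\beta e_t).
\end{equation}
Expanding the square and taking expectations,
\[
\E\norm{z_t-\theta_*}^2=\E\norm{z_{t-1}-\theta_*}^2-2\eta\,\E\ip{\theta_{t-1}-\theta_*}{\nabla_{t-1}}+\eta^2\big(2\beta p_{t-1}+\E\norm{g_t}^2+\beta^2\E\norm{e_t}^2\big).
\]
We sum over $t$ and apply Lemma~\ref{lem:feedback}:
\[
2\eta\sum_{t=0}^{T-1}\E\ip{\theta_t-\theta_*}{\nabla_t}\le R^2+\eta^2\big(KG+2\beta JP+\beta^2JT\sigma_m^2\big).
\]
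For $t\ge1$, the point $\theta_t$ is fixed before $m_t$ is quantized. Unbiasedness and convexity therefore give
\[
\alpha p_t=\E\ip{\theta_{t-1}-\theta_t}{\nabla_t}\le\E[f(\theta_{t-1})-f(\theta_t)].
\]
Since $p_0=0$, we get $\alpha P\le f(\theta_0)-f_*\le LR^2/2$. Together with $G\le D+T\sigma^2$, this shows
\begin{equation}\label{eq:pre}
\frac1T\sum_{t=0}^{T-1}\E\Big[\ip{\theta_t-\theta_*}{\nabla_t}-\frac{\eta K}2\norm{\nabla_t}^2\Big]\le\frac{R^2}{2T}\Big(\frac{JL\beta}{\gamma}+\frac1\eta\Big)+\frac\eta2\big(K\sigma^2+J\beta^2\sigma_m^2\big).
\end{equation}
A convex $L$-smooth function satisfies $\ip{\theta_t-\theta_*}{\nabla_t}\ge f(\theta_t)-f_*+\norm{\nabla_t}^2/(2L)$. Since $\eta K\le1/L$, each bracket on the left is at least $f(\theta_t)-f_*$. Jensen's inequality gives the bound for $\bar\theta_T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonconvex}]
By Eq.~\ref{eq:ids}, we have $1-\tau\ge\gamma$, $ca\le1$ and $\beta^2c\le K$. Also $2|P|\le\gamma S/2+2D/\gamma$. Eq.~\ref{eq:sum} then gives $\gamma S\le2cG+4D/\gamma$, and hence $2|P|\le cG+4D/\gamma$. Put $A=2KG+4D/\gamma$. Using Lemma~\ref{lem:feedback} and $0\le J-1\le\beta$,
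\[
\beta^2S\le A/\gamma,\qquad G+\beta^2V\le KG+2\beta^2|P|\le A .
\]
Next, $\ip{\nabla f(z_t)}{\nabla_t}\ge\frac12\norm{\nabla_t}^2-\frac12L^2\eta^2\beta^2\norm{y_t}^2$. Summing the smoothness inequality along Eq.~\ref{eq:z}, and using $\eta L\le\gamma$, we obtain
\[
\frac\eta2D\le f(\theta_0)-f_*+\frac{L^2\eta^3}2\beta^2S+\frac{L\eta^2}2(G+\beta^2V)\le f(\theta_0)-f_*+L\eta^2A .
\]
The step size condition gives $L\eta^2A\le\eta D/4+2L\eta^2KT\sigma^2$, and the claim follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:lazy}}\label{app:lazy}

When $\sigma_m=0$, Eq.~\ref{eq:lazy} adds over blocks. It is therefore enough to treat one block.

\begin{proof}[Proof of (a)]
Let $\mathcal Y$ consist of $0$ and all $y$ for which every entry of $y/\norm{y}_\infty$ lies in $\mathcal T$. This set is closed under nonnegative scaling. It contains all outputs, because an entry of largest magnitude is stored exactly.

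We may assume $s=\norm{x}_\infty>0$. Write $\nu=\Delta\sqrt B$ and $v=\Var Q(x)$. An entry lying between neighboring points $k<k'$ of $s\mathcal T$ has variance $(x_i-k)(k'-x_i)$. This is at most $\Delta^2s^2/4$, and also at most $\Delta s\operatorname{dist}(x_i,s\mathcal T)$. The first bound gives
\begin{equation}\label{eq:b1}
v\le\nu^2s^2/4\le\nu^2\norm{x}^2/4 .
\end{equation}
Now take $y'\in\mathcal Y$ with $s'=\norm{y'}_\infty\ge s/2$. The entries of $(s/s')y'$ lie in $s\mathcal T$, and $x-\frac s{s'}y'=\frac s{s'}(x-y')+\frac{s'-s}{s'}x$. The second bound and Cauchy--Schwarz give
\begin{equation}\label{eq:b2}
v\le\nu\frac s{s'}\big(s\norm{x-y'}+|s-s'|\,\norm{x}\big)\le4\nu\norm{x}\,\norm{x-y'},
\end{equation}
where we used $s\le\norm{x}$ and $|s-s'|\le\norm{x-y'}$.

Fix $y\in\mathcal Y$ and $\lambda\in[0,1)$, and set $\mu=1-\lambda$, $A=\norm{x-\lambda y}$ and $F=\norm{x-y}$. By Eq.~\ref{eq:lazy2}, we must show that $\mu v\le\lambda F^2+17\nu^2A^2$.

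If $\lambda\norm{y}_\infty<s/2$, then $A\ge s/2$, and Eq.~\ref{eq:b1} gives $v\le\nu^2A^2$. Otherwise Eq.~\ref{eq:b2} applies to both $y$ and $\lambda y$, so $v\le4\nu\norm{x}\min\{A,F\}$. Moreover $\mu x=(x-\lambda y)-\lambda(x-y)$, so $\mu\norm{x}\le A+\lambda F$. There are two cases.
\begin{itemize}\itemsep0pt
\item If $\lambda F\ge A$, then $\mu\norm{x}\le2\lambda F$, and so $\mu v\le8\nu\lambda AF$.
\item If $\lambda F<A$, then $\mu\norm{x}\le2A$. With Eq.~\ref{eq:b1}, we get $\mu v=\lambda\mu v+\mu^2v\le8\nu\lambda AF+\nu^2A^2$.
\end{itemize}
In both cases the inequality $8\nu\lambda AF\le\lambda F^2+16\nu^2A^2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
Let $\Phi(x)=\E\norm{Q(x)}^2$. Suppose that $\Phi$ is convex, that $\Phi(y)=\norm{y}^2$ on $\mathcal Y$, and that $\Phi(x)\le(1+\omega)\norm{x}^2$ everywhere. Then Eq.~\ref{eq:lazy} follows from
\[
\Phi(x)\le\lambda\Phi(y)+(1-\lambda)\,\Phi\Big(\frac{x-\lambda y}{1-\lambda}\Big).
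\]
For (b), consider one coordinate and let $\mathcal Y$ be the floating-point grid. Then $\Phi$ is the piecewise linear interpolant of $x^2$ on $\mathcal Y$, which is convex. The gap containing $x$ has length at most $2^{-p}|x|$, so $\Phi(x)\le(1+4^{-p}/4)x^2$.

For (c), let $\mathcal Y$ be the set of nonnegative multiples of codewords. Then $\Phi=s(\cdot)^2$ is convex and equals $\norm{\cdot}^2$ on $\mathcal Y$. The third property holds if $\conv\mathcal C$ contains the ball of radius $\kappa_0=(1+\omega)^{-1/2}$. A standard random covering provides such a codebook, as follows.

Since $\kappa_0^2<1-4^{-b}$, we can choose $\varepsilon\in(0,1)$ with $\rho=\sqrt{1-(\kappa_0+\varepsilon)^2}>2^{-b}$. For a unit vector $u$, the cap $\{q:\ip uq\ge\kappa_0+\varepsilon\}$ of the unit sphere projects onto a $(B-1)$-ball of radius $\rho$. The unit $B$-ball has at most twice the volume of the unit $(B-1)$-ball, so the normalized area of the cap is at least $\rho^{B-1}/(2B)$.

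Draw $\lfloor2^{bB}\rfloor$ independent uniform codewords, and fix an $\varepsilon$-net of the sphere with at most $(3/\varepsilon)^B$ points. The probability that the cap of some net point contains no codeword is at most
\[
(3/\varepsilon)^B\exp\big(-\lfloor2^{bB}\rfloor\rho^{B-1}/(2B)\big),
\]
which tends to zero as $B\to\infty$. Outside this event, $\max_{q\in\mathcal C}\ip uq\ge\kappa_0$ for every unit $u$. Hence $\conv\mathcal C$ contains the required ball.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We keep the notation of App.~\ref{app:upper}. Eq.~\ref{eq:energy} holds for every $b$-bit run, now with $G_n=D_n+n\sigma^2$. Let $\kappa=\sqrt{1-4^{-b}}$, so that $1+\omega_b=\kappa^{-2}$. The letter $C$ denotes constants that depend only on $b,\beta,\delta$.

For a square-integrable random vector $X\in\R^d$, define
\[
M(X)=d^{-1/2}\max\E\ip XZ ,
\]
where the maximum is over couplings of $X$ with $Z\sim\mathcal N(0,I_d)$. It is attained by an optimal coupling for quadratic cost. The value depends only on the law of $X$ and is nonnegative. By gluing couplings and Cauchy--Schwarz, $|M(X)-M(X')|\le(\E\norm{X-X'}^2)^{1/2}$.

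Let $\mathsf N(Z|Y)=e^{2h(Z|Y)/d}/(2\pi e)$, where $h$ is differential entropy in nats. We use three known inequalities, for $Z\sim\mathcal N(0,I_d)$ and any $Y$ with $I(Z;Y)<\infty$.
\begin{enumerate}
\item[(F1)] (Maximum entropy~\cite{cover}) $\E\norm{Z-\E[Z|Y]}^2\ge d\,\mathsf N(Z|Y)$.
\item[(F2)] (Entropy power inequality~\cite{cover}) If $Z''\sim\mathcal N(0,I_d)$ is independent of $(Y,Z)$ and $u\in[0,1]$, then
\[
\mathsf N\big(uZ+\sqrt{1-u^2}Z''\,\big|\,Y\big)\ge u^2\,\mathsf N(Z|Y)+1-u^2.
\]
This conditional form follows from the usual one by Jensen's inequality, since $t\mapsto\log(u^2e^t+1-u^2)$ is convex.
\item[(F3)] (Sharpened Talagrand inequality~\cite[Theorem 2.3]{bai}) Consider couplings of $(Y,Z)$ with $\Gamma\sim\mathcal N(0,I_d)$ in which $\Gamma$ is independent of $Y$. Over these couplings, $\sup\E\ip\Gamma Z\ge d\sqrt{\mathsf N(Z|Y)}$.
\end{enumerate}

The first lemma shows that adding noise to a state with few bits increases $M$ by a fixed amount, however large the state is.

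\begin{lemma}\label{lem:transport}
Let $X,Y$ be square-integrable with $\E[Y|X]=X$ and $I(X;Y)\le bd$ bits. Let $\xi\sim\mathcal N(0,\sigma^2I_d/d)$ be independent of $Y$. Then for every $u\in[0,1]$,
\[
M(X)^2\le\kappa^2\,\E\norm{Y}^2,\qquad M(\beta Y+\xi)\ge\beta u\,M(X)+\sigma\sqrt{1-u^2\kappa^2}.
\]
\end{lemma}

\begin{proof}
Couple $Z$ optimally with $X$, and make it conditionally independent of $Y$ given $X$. Unbiasedness gives $\E\ip YZ=\sqrt d\,M(X)$. Data processing gives $I(Z;Y)\le bd$ bits, that is, $\mathsf N(Z|Y)\ge4^{-b}$. By (F1), $\E\norm{\E[Z|Y]}^2\le d\kappa^2$. The first claim follows by applying Cauchy--Schwarz to $\E\ip Y{\E[Z|Y]}$.

Let $Z'=uZ+\sqrt{1-u^2}Z''$ as in (F2). This vector is standard Gaussian, with $I(Z';Y)<\infty$ and
\[
\E\ip Y{Z'}=u\sqrt d\,M(X),\qquad \mathsf N(Z'|Y)\ge1-u^2\kappa^2 .
\]
For any $\Gamma$ coupled with $(Y,Z')$ as in (F3), the vector $\beta Y+\sigma\Gamma/\sqrt d$ has the law of $\beta Y+\xi$. Testing it against $Z'$ gives
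\[
M(\beta Y+\xi)\ge\beta uM(X)+\frac\sigma d\,\E\ip\Gamma{Z'}.
\]
Taking the supremum and applying (F3) proves the second claim.
\end{proof}

Define the effective noise $w_t=\xi_t+\beta e_{t-1}$. These vectors are centered and pairwise orthogonal in $L^2$, and
\[
W_n:=\sum_{t=1}^n\E\norm{w_t}^2=n\sigma^2+\beta^2V_{n-1}.
\]

\begin{lemma}\label{lem:noise}
For $\delta\in(0,1)$ and $n\ge1$, every $b$-bit run with the Gaussian noise above satisfies
\[
W_n\ge(1-\delta/2)K_b\sigma^2n-C(\sigma^2+D_n).
\]
\end{lemma}

\begin{proof}
Let $M_t=M(m_t)$ and $\chi_t=(\E\norm{\nabla_t}^2)^{1/2}$. Apply Lemma~\ref{lem:transport} to $(m_{t-1},y_{t-1},\xi_t)$. Since $m_t$ differs from $\beta y_{t-1}+\xi_t$ by $\nabla_{t-1}$,
\[
M_t\ge\beta uM_{t-1}+\sigma\sqrt{1-u^2\kappa^2}-\chi_{t-1}.
\]
Choose $u=\min\{1,\beta/\kappa^2\}$. Put $M_*=\sigma\sqrt{1-u^2\kappa^2}/(1-\beta u)$ and $r_*=M_*^2/\kappa^2$. Then $r_*=\sigma^2/(\kappa^2-\beta^2)$ if $\beta\le\kappa^2$, and $r_*=\omega_b\sigma^2/\gamma^2$ otherwise. These cases are the two branches of Eq.~\ref{eq:K}, and in each of them
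\begin{equation}\label{eq:match}
(1-\beta^2)(\sigma^2+\beta^2r_*)=K_b\sigma^2 .
\end{equation}

The deficit $\phi_t=\max\{M_*-M_t,0\}$ lies in $[0,M_*]$ and satisfies $\phi_t\le\beta\phi_{t-1}+\chi_{t-1}$. Thus $\phi_t^2\le\beta\phi_{t-1}^2+\chi_{t-1}^2/\gamma$, and so $\sum_{t<n}\phi_t^2\le M_*^2/\gamma+D_n/\gamma^2$.

Let $\varepsilon\in(0,1-\beta^2)$ depend only on $b,\beta,\delta$. The first claim of Lemma~\ref{lem:transport} gives
\[
\kappa^2r_t\ge(M_*-\phi_t)^2\ge(1-\varepsilon)M_*^2-\phi_t^2/\varepsilon.
\]
Hence $S_n\ge(1-\varepsilon)r_*n-C(\sigma^2+D_n)$. Insert this and $2|P_n|\le\varepsilon S_n+D_n/\varepsilon$ into Eq.~\ref{eq:energy} to get
\[
V_n\ge\big[(1-\beta^2-\varepsilon)(1-\varepsilon)r_*-\sigma^2\big]n-C(\sigma^2+D_n).
\]
The lemma follows from $W_n=n\sigma^2+\beta^2V_{n-1}$ and Eq.~\ref{eq:match}, once $\varepsilon$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
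We first solve the recursion on $f_\ell$. With $\theta_{-1}=\theta_0$, Eq.~\ref{eq:alg} becomes
\[
\theta_t=(1+\beta-\alpha\ell)\theta_{t-1}-\beta\theta_{t-2}-\alpha w_t .
\]
Take $c_0\le1$ so small that $\eta\ell\le c_0$ implies $\alpha\ell\le(1-\sqrt\beta)^2$. The characteristic roots then satisfy $0<\zeta_2\le\zeta_1<1$. The numbers $1-\zeta_1$ and $1-\zeta_2$ have product $\alpha\ell$ and sum $\gamma+\alpha\ell$, so $1-\zeta_1\le2\eta\ell$.

Let $U=U_1+U_2$, where the $U_j$ are independent with $\Pr(U_j=k)=(1-\zeta_j)\zeta_j^k$ for $k\ge0$. Set $\pi_k=\Pr(U=k)$. The impulse response of the recursion is $\pi_k/(\alpha\ell)$, so
\begin{equation}\label{eq:solve}
\theta_t=\Pr(U\ge t)\,\theta_0-\frac1\ell\sum_{s=1}^t\pi_{t-s}w_s .
\end{equation}
Summing geometric series gives
\begin{equation}\label{eq:pi}
\E U=\frac{\gamma-\alpha\ell}{\alpha\ell}\le\frac1{\eta\ell},\qquad\sum_{k\ge0}\pi_k^2=\frac{(1+\beta)\eta\ell}{2+2\beta-\alpha\ell}\in\Big[\frac{\eta\ell}2,\ \eta\ell\Big].
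\end{equation}
Since $\nabla_t=\ell\theta_t$, orthogonality yields $D_n\le n\ell^2R^2+\eta\ell W_n$. We substitute this into Lemma~\ref{lem:noise} and decrease $c_0$. For some $n_0=n_0(b,\beta,\delta)$, we obtain
\begin{equation}\label{eq:W}
W_n\ge(1-\delta)K_b\sigma^2n\qquad\text{whenever } n\ge n_0,\ \ \eta\ell\le c_0,\ \ \ell R\le c_0\sigma .
\end{equation}

\medskip\noindent\emph{Lower bound in (a).}
By Eq.~\ref{eq:solve} and orthogonality,
\[
\frac1T\sum_{t=0}^{T-1}\E f_\ell(\theta_t)\ge\frac1{2\ell}\sum_{k=0}^{T-2}\pi_k^2\,\frac{W_{T-1-k}}T .
\]
Fatou's lemma with Eqs.~\ref{eq:pi} and~\ref{eq:W} shows that the $\liminf$ is at least $(1-\delta)K_b\eta\sigma^2/4$.

\medskip\noindent\emph{Upper bound in (a).}
By continuity of $K$, we can choose $b'\in(0,b)$, $\omega>\omega_{b'}$ and a ratio $\sigma_m/\sigma\in(0,1]$, all depending only on $b,\beta,\delta$, such that $K=K(\omega,\beta)$ satisfies
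\[
K\sigma^2+2\sigma_m^2\le(1+\delta/2)K_b\sigma^2.
\]
Use Proposition~\ref{prop:lazy}(c) with bitwidth $b'$ and a single block of size $d$. Round its scale stochastically to a multiple of $2\sigma_m$, independently of the codeword. The outputs stay in $\mathcal Y$, and the second moment grows by at most $\sigma_m^2$. The resulting quantizer is therefore unbiased and $(\omega,\sigma_m)$-lazy.

On $f_\ell$, the bracket in Eq.~\ref{eq:pre} equals $(2-\eta K\ell)f_\ell(\theta_t)$. For small $c_0$, the $\limsup$ is thus at most
\[
\frac{\eta(K\sigma^2+2\sigma_m^2)}{2(2-\eta K\ell)}\le(1+\delta)K_b\frac{\eta\sigma^2}4 .
\]

It remains to count the bits. Eqs.~\ref{eq:step} and~\ref{eq:ids}, with $2|p_t|\le\gamma r_t/2+2\chi_t^2/\gamma$, give
\[
r_t\le(1-\gamma/2)r_{t-1}+C(\sigma^2+\chi_{t-1}^2).
\]
Since $\E\norm{e_s}^2\le r_s$, Eqs.~\ref{eq:solve} and~\ref{eq:pi} give $\chi_{t-1}^2\le\ell^2R^2+\eta\ell(\sigma^2+\max_{s<t}r_s)$. For small $c_0$ it follows that $r_t\le(1-\gamma/4)\max_{s<t}r_s+C\sigma^2$, and hence $\sup_tr_t\le C\sigma^2$.

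The nonnegative integer $\norm{y_t}/(2\sigma_m)$ therefore has mean at most $C$. By the maximum-entropy property of the geometric law, its entropy is at most $\log_2(e(1+C))$ bits. Consequently $I(m_t;y_t)\le H(y_t)\le b'd+C\le bd$ for all $t$, once $d\ge d_0$.

\medskip\noindent\emph{Part (b).}
Take $c_0$ and $n_0$ from Eq.~\ref{eq:W} with $\delta=1/2$. Let $T\ge T_0=\max\{9,\,2n_0+2,\,4/c_0,\,16K_b/c_0^2\}$. Then $\eta\ell\le4/T\le c_0$, and Eq.~\ref{eq:solve} gives
\[
\bar\theta_T=\frac1T\sum_{t=0}^{T-1}\Pr(U\ge t)\,\theta_0-\frac1{\ell T}\sum_{s=1}^{T-1}\Pr(U<T-s)\,w_s .
\]
The deterministic term and the noise term contribute additively to $\E f_\ell(\bar\theta_T)$.

Since $\Pr(U\ge t)\ge\zeta_1^t\ge(1-8/T)^t$, the coefficient of $\theta_0$ is at least $(1-e^{-8})/8\ge1/9$. The deterministic term thus contributes at least $\ell R^2/162$, which settles the case $\ell=L$.

Suppose now that $\ell=4/(\eta T)$, so this contribution is at least $R^2/(50\eta T)$. If $\ell R>c_0\sigma$, then
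\[
\frac{R^2}{\eta T}=\frac{\ell^2R^2\eta T}{16}\ge\eta K_b\sigma^2,
\]
and the deterministic term suffices. Otherwise Eq.~\ref{eq:W} applies. As $\E U\le T/4$, Markov's inequality gives $\Pr(U<T-s)\ge1/2$ for $s\le T/2$. The noise term then contributes at least
\[
\frac{W_{\lfloor T/2\rfloor}}{8\ell T^2}\ge\frac{\eta}{32T}\cdot\frac{K_b\sigma^2T}{6}\ge\frac{\eta K_b\sigma^2}{200}.
\]
This proves the first inequality in (b). The second is the inequality of arithmetic and geometric means.
\end{proof}

\end{document}
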